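\documentclass[DIV=13]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\setr}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cla}[pro]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[pro]{Definition}
\newtheorem*{rem}{Remark}

\title{Testing Nearest Neighbor Graphs\\ with One Sample and a Maximal Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed graph on $n$ points in $\setr^\delta$ is a $k$-nearest neighborhood ($k$-NN) graph if each point has edges to the $k$ points closest to it. Fichtenberger and Rohde (NeurIPS 2018) showed that this property can be tested with one-sided error and $O(\sqrt{n}\,k^2\psi_\delta/\epsilon^2)$ queries, where $\psi_\delta$ is the kissing number. We give a shorter proof that relies on no earlier result about nearest neighbors. A graph that is $\epsilon$-far from the property has many vertex-disjoint pairs of points that expose an error, and a single random sample contains these pairs independently of each other. The argument also lowers the query complexity to $O(k\sqrt{\psi_\delta n}/\epsilon)$, and it allows equal distances and coinciding points.
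\end{abstract}

\section{Introduction}

Nearest neighbor graphs are a basic tool of data analysis. On large point sets they are usually built by heuristics, so one would like to check the result without computing the correct graph. \emph{Property testing} makes this possible by relaxing the question. A tester with one-sided error reads a small part of a graph on $n$ points with average degree at most $d$. It must accept if the graph is a $k$-NN graph, and it must reject with probability at least $2/3$ if $\epsilon dn$ or more edge modifications are needed to make it one.

The main theorem of Fichtenberger and Rohde \cite[Theorem~1]{FR18} states that such a tester exists with query complexity $c\cdot\sqrt{n}\,k^2\psi_\delta/\epsilon^2$ for a universal constant $c$. Their proof first counts the vertices that lack a nearest neighbor. It then draws a sample, prunes its vertices of high degree, shows that enough vertices survive, and uses the negative hypergeometric distribution to show that many survivors lack a nearest neighbor. A geometric reduction to a bound from coding theory yields that many of the missing neighbors are distinct. Finally, a second sample is shown to hit one of them.

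\paragraph{Main Results}
We give a simpler proof of this theorem, in the following stronger form.

\begin{thm}\label{thm:main}
There is a one-sided error $\epsilon$-tester for the $k$-NN property of geometric graphs in $\setr^\delta$ with $n$ vertices and average degree at most $d$ whose worst-case query complexity is at most $72\,k\sqrt{\psi_\delta n}/\epsilon$. It makes no queries if $\epsilon>1$, so in particular it never makes more than $72\sqrt{n}\,k^2\psi_\delta/\epsilon^2$ queries.
\end{thm}

The simplification comes from pairing vertices with their missing neighbors \emph{before} any random choice is made. We take a maximal family of vertex-disjoint such pairs. If it has $m$ members, then $4k\psi_\delta m$ edge insertions repair the whole graph, so $m$ is large when the graph is $\epsilon$-far. A sample that contains each vertex independently with probability $p$ contains none of the pairs with probability exactly $(1-p^2)^m$. This formula and one use of Markov's inequality are all the probability that is needed. The count of faulty vertices, the degree classes, the hypergeometric estimate and the second sample disappear.

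Maximality also helps with the geometry. The unpaired vertices expose no error among themselves, and this lets one short packing argument cover all point sets, including those with coinciding points. We do not revisit the lower bounds or the experiments of \cite{FR18}.

\paragraph{Related Work}
We know of no proof of the upper bound that proceeds differently from \cite{FR18}. Both of our tools are classical. Finding one of many disjoint violating pairs in a sample of about $\sqrt{n}$ elements is how Czumaj, Sohler and Ziegler \cite{CSZ00} test disjointness of geometric objects and how Fischer et al.\ \cite{FLNRRS02} test monotonicity on partial orders. For distinct points, the fact that a point is among the $k$ nearest neighbors of at most $k\psi_\delta$ others appears in the work of Miller, Teng, Thurston and Vavasis \cite{MTTV97}; see Zeger and Gersho \cite{ZG94} for $k=1$. Our Proposition~\ref{pro:packing} is a variant of this fact. We prove it in full, using the farthest-first selection that is called \emph{$k$-reducing} in \cite{FR18}. What we add is the repair argument that connects the two tools (Claim~\ref{cla:matching}).

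\section{Preliminaries}

We use the model of \cite{FR18}. Let $\delta\geq1$ and $n>k\geq1$ be integers, let $d\geq k$, and let $\epsilon>0$. A \emph{geometric graph} is a directed graph $G=(V,E)$ without loops or parallel edges in which every vertex has a coordinate in $\setr^\delta$. Different vertices may have the same coordinate. The input satisfies $|V|=n$ and $|E|\leq dn$. We write $N(v)=\{u\mid(v,u)\in E\}$ for the \emph{neighbors} of $v$, $\deg(v)=|N(v)|$ for its degree, and $\dist(u,v)$ for the Euclidean distance between the coordinates of $u$ and $v$.

\begin{dfn}[$k$-NN graph]
The graph $G$ is a \emph{$k$-NN graph} if, for each $v\in V$, the set $N(v)$ contains the $k$ vertices of $V\setminus\{v\}$ that are closest to $v$, for some way of breaking ties. It is \emph{$\epsilon$-far} if turning it into a $k$-NN graph takes at least $\epsilon dn$ edge insertions and deletions.
\end{dfn}

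\begin{dfn}[$\epsilon$-tester]
A \emph{query} returns the degree, the coordinate or the $i$-th neighbor of a vertex. A \emph{one-sided error $\epsilon$-tester} is a randomized algorithm that knows $V$ and the parameters and accesses $G$ by queries. It always accepts $k$-NN graphs, and it rejects each $\epsilon$-far graph with probability at least $2/3$.
\end{dfn}

We adapt the witnesses of \cite{FR18} so that they refer only to the edges present in $G$.

\begin{dfn}[witness, violation]
Let $r(v)$ be the distance from $v$ to the $k$-th closest member of $N(v)$, and let $r(v)=\infty$ if $\deg(v)<k$. A vertex $w\notin N(v)\cup\{v\}$ with $\dist(v,w)<r(v)$ is a \emph{witness} of $v$, and the pair $(v,w)$ is then a \emph{violation}. A set of vertices \emph{contains} this violation if it contains both $v$ and $w$.
\end{dfn}

A graph is a $k$-NN graph if and only if it has no violation. Indeed, a vertex of degree less than $k$ has a witness because $n>k$. For any other vertex $v$, having no witness says precisely that the $k$ closest members of $N(v)$ are also $k$ closest members of $V\setminus\{v\}$.

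The \emph{kissing number} $\psi_\delta$ is the largest number of nonzero vectors in $\setr^\delta$ whose pairwise angles are at least $60^\circ$.

\section{Upper Bound}

Algorithm~\ref{alg:tester} draws one sample and looks for a violation in it. If reading the sample turns out to be too expensive, it gives up and accepts.

\begin{algorithm}[ht]
\KwData{$G=(V,E)$, $d$, $k$, $\epsilon$}
\KwResult{\emph{accept} or \emph{reject}}
if $\epsilon d>k$, accept\;
$S\gets$ keep each vertex of $V$ independently with probability $p=\min\bigl\{1,\,3\sqrt{k\psi_\delta/(\epsilon dn)}\bigr\}$\;
for each $v\in S$, query its degree, its coordinate, its neighbors and their coordinates, but stop and accept if the number of queries is about to exceed $24pdn$\;
reject if $S$ contains a violation, and accept otherwise\;
\caption{One-sample tester for $k$-NN graphs}
\label{alg:tester}
\end{algorithm}

\paragraph{Proof of Theorem~\ref{thm:main}}
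The answers in line~3 determine all violations in $S$, so line~4 needs no further queries. A $k$-NN graph has no violation and is always accepted. Queries are made only if $d\leq k/\epsilon$, which implies $\epsilon\leq1$, and their number is then at most
\[
24pdn\;\leq\;72\sqrt{kd\psi_\delta n/\epsilon}\;\leq\;72\,k\sqrt{\psi_\delta n}/\epsilon .
\]

Now let $G$ be $\epsilon$-far. Any graph can be made a $k$-NN graph by at most $kn$ insertions, so $\epsilon d\leq k$ and line~1 does not accept. We use the following deterministic claim, which is proved below.

\begin{cla}\label{cla:matching}
An $\epsilon$-far graph has $m\geq\epsilon dn/(4k\psi_\delta)$ pairwise vertex-disjoint violations.
\end{cla}

As these violations are disjoint, $S$ contains none of them with probability $(1-p^2)^m$. This is $0$ if $p=1$, and at most $e^{-p^2m}\leq e^{-9/4}<1/6$ otherwise. Reading all of $S$ takes $\sum_{v\in S}(2+2\deg(v))$ queries, and the expectation of this sum is at most $p(2n+2dn)\leq4pdn$. By Markov's inequality, line~3 accepts with probability at most $1/6$. Hence $G$ is rejected with probability at least $2/3$. \qed

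\paragraph{Analysis of the Violations: Proof of Claim~\ref{cla:matching}}
The geometry enters through one statement.

\begin{pro}\label{pro:packing}
If $U\subseteq V$ contains no violation, then each $w\in V$ is a witness of at most $k\psi_\delta$ vertices of $U$.
\end{pro}

\begin{proof}
Place the origin at $w$, and write $v$ also for the coordinate of a vertex $v$. Let $A$ be the set of vertices of $U$ that have $w$ as a witness. While $A$ is nonempty, pick $v\in A$ of largest norm and remove from $A$ every $u$ with $\|u-v\|\leq\|v\|$, including $v$.

A vertex $u\neq v$ that is removed in this round satisfies $\dist(v,u)\leq\dist(v,w)<r(v)$. Since $U$ contains no violation, $u$ must be a neighbor of $v$. At most $k-1$ neighbors of $v$ are at distance less than $r(v)$, so each round removes at most $k$ vertices.

If $v$ is picked before $v'$, then $\|v'-v\|>\|v\|\geq\|v'\|$. Squaring the first inequality gives
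\[
2\langle v,v'\rangle\;<\;\|v'\|^2\;\leq\;\|v\|\,\|v'\| ,
\]
so $v$ and $v'$ are nonzero and their angle exceeds $60^\circ$. Thus there are at most $\psi_\delta$ rounds.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cla:matching}]
Take a maximal family of pairwise vertex-disjoint violations. Let $m$ be its size and $C$ the set of its $2m$ vertices. By maximality, $U=V\setminus C$ contains no violation. Repair $G$ as follows.
\begin{itemize}
\item For each $v\in C$, insert the missing edges to $k$ closest other vertices. These are at most $k|C|$ edges.
\item For each $v\in U$, insert the edges to all its witnesses in $G$. These witnesses lie in $C$, so by Proposition~\ref{pro:packing} these are at most $k\psi_\delta|C|$ edges.
\end{itemize}
Afterwards no vertex of $C$ has a witness. Neither does a vertex $v\in U$: its old witnesses have become neighbors, and it has no new ones because insertions cannot increase $r(v)$. The result is therefore a $k$-NN graph. Since $G$ is $\epsilon$-far,
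\[
\epsilon dn\;\leq\;(k+k\psi_\delta)\cdot2m\;\leq\;4k\psi_\delta m .\qedhere
\]
\end{proof}

\begin{rem}
One could define the distance by requiring that the repaired graph again has at most $dn$ edges. After a repair by $t$ insertions, at most $t$ deletions restore this bound, because only $kn\leq dn$ edges have to be kept. So Algorithm~\ref{alg:tester} with $\epsilon/2$ in place of $\epsilon$ is a tester under this convention too.
\end{rem}

\section{Conclusion}

Every maximal matching of violations yields a repair with $O(k\psi_\delta)$ insertions per matched pair. The testability of $k$-NN graphs follows from this fact by the birthday paradox, and the factor in front of $\sqrt{n}$ drops from $k^2\psi_\delta/\epsilon^2$ to its square root. Euclidean space was used only in Proposition~\ref{pro:packing}, so the same proof applies to any metric in which a bound of that kind holds. We have not tried to determine the optimal joint dependence on $k$, $\psi_\delta$ and $\epsilon$.

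\end{document}
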